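# A SHORT PROOF OF SPARSE RECOVERY BY $\ell_{1-2}$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Yin, Lou, He and Xin that minimizing the difference of the $\ell_1$ and $\ell_2$ norms recovers sparse vectors, exactly and stably, under a restricted isometry property (RIP) condition. The condition is kept unchanged. The proof is a single induction on the number of nonzero entries, and it uses only the RIP and the triangle and Cauchy–Schwarz inequalities. It needs no cone constraint, sorting, block or polytope decomposition, or auxiliary lemma. Exact and stable recovery follow from the same inequality.

**Key words.** $\ell_{1-2}$ minimization, compressed sensing, restricted isometry property, exact penalty

**AMS subject classifications.** 90C26, 94A12

## 1. Introduction.

In compressed sensing one seeks a sparse vector $\bar x\in\mathbb R^n$ from data $b=A\bar x$, where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns. The classical method is basis pursuit (BP),

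$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{subject to}\quad Ax=b. \tag{1.1}$$

Candès *et al.* [2] showed that BP recovers every $s$-sparse vector when the restricted isometry constants [3] of $A$ satisfy $\delta_{3s}+3\delta_{4s}<2$. Yin *et al.* [10] proved a counterpart for the non-convex problem

$$\min_{x\in\mathbb R^n}\|x\|_1-\|x\|_2\quad\text{subject to}\quad Ax=b, \tag{1.2}$$

together with an error bound for noisy data [10, Theorems 2.1 and 2.2].

Their proof adapts that of [2]. It derives a cone constraint on the error, sorts the entries of the error outside the support of $\bar x$, cuts them into blocks, and bounds each block in terms of its predecessor. This last step uses the inequality $\|z\|_1-\|z\|_2\ge(k-\sqrt k)\min_i|z_i|$ on $\mathbb R^k$, which takes up most of the appendix of [10]. Stability requires a further estimate of the tail. Li *et al.* [7] follow the same plan for weighted differences of the two norms.

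Other approaches reach weaker hypotheses with additional tools. Ge *et al.* [6] use a sparse representation adapted to $\ell_{1-2}$, in the spirit of the convex decompositions of Cai and Zhang [1] and Xu and Xu [9]. Tran and Webster [8] prove by majorization that the null space property for BP also gives exact recovery by (1.2). That property must then still be derived from the RIP.

In this paper, we prove both theorems of [10] directly, by considering the function

$$\|A(x-\bar x)\|_2+\lambda(\|x\|_1-\|x\|_2). \tag{1.3}$$

If $\lambda$ is not too large, the lower RIP bound shows that $\bar x$ minimizes (1.3) among $3s$-sparse vectors. If $\lambda$ is not too small, the upper RIP bound shows that (1.3) decreases when any $3s$ nonzero entries of $x$ move toward zero at equal speed, until one of them vanishes. The hypothesis of [10] says precisely that some $\lambda$ meets both requirements.

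The ingredients have precedents. Sparsity of penalized minimizers is a known theme; see Foucart [5] for lasso-type problems and Zhang and Zhang [11] for concave penalties. Closest to our descent step is [10, Theorem 3.1], where the factor $\sqrt{\|x\|_0}-1$ is used to bound the sparsity of stationary points, although not to prove recovery. Induction on the size of the support is used in [9] to construct convex decompositions. Linear growth of penalized $\ell_1$ objectives under the RIP is studied by Ding and Wang [4]. Our contribution is the observation that one descent step and an induction already prove the recovery theorems.

Section 2 contains the complete proofs, and Section 3 concludes. The appendix, on which neither theorem depends, recovers the particular value of the stability constant computed in [10].

**Notations.** We write $f(x):=\|x\|_1-\|x\|_2$. The set of indices of nonzero entries of $x$ is $\operatorname{supp}(x)$, and its size is $\|x\|_0$. A vector is $k$-sparse if $\|x\|_0\le k$. For an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}(0)=0$.

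## 2. Recovery by $\ell_{1-2}$ Minimization.

### 2.1. Preliminaries.

We need only the following notion from [3].

**Definition 2.1.** *The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that every $k$-sparse $z\in\mathbb R^n$ satisfies*

$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2 .$$

### 2.2. Exact and stable recovery.

The first result is [10, Theorem 2.1], strengthened by the estimate (2.2). The assumption $a(s)>1$ made there is implied by (2.1).

**Theorem 2.1.** *Let $s\ge1$ be an integer, let $\bar x$ be $s$-sparse, and suppose that*

$$\delta_{3s}+a(s)\delta_{4s}<a(s)-1,\qquad\text{where}\quad a(s)=\left(\frac{\sqrt{3s}-1}{\sqrt s+1}\right)^2. \tag{2.1}$$

*Then there are $\lambda,\gamma>0$, depending only on $s$, $\delta_{3s}$ and $\delta_{4s}$, such that*

$$\Phi(x):=\|A(x-\bar x)\|_2+\lambda\big(f(x)-f(\bar x)\big)\ \ge\ \gamma\|x-\bar x\|_2\qquad\forall x\in\mathbb R^n. \tag{2.2}$$

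*In particular, $\bar x$ is the unique solution of (1.2) with $b=A\bar x$.*

*Proof.* Condition (2.1) reads $1+\delta_{3s}<a(s)(1-\delta_{4s})$. With $\alpha=\sqrt{1-\delta_{4s}}$ and $\beta=\sqrt{1+\delta_{3s}}$, we may therefore choose $\lambda$ so that

$$\frac{\beta}{\sqrt{3s}-1}<\lambda<\frac{\alpha}{\sqrt s+1}.$$

Then $\gamma:=\min\{\alpha-\lambda(\sqrt s+1),\ \lambda(\sqrt{3s}-1)-\beta\}$ is positive. We prove (2.2) by induction on $\|x\|_0$.

Suppose $\|x\|_0\le3s$. Then $v=x-\bar x$ is $4s$-sparse, so $\|Av\|_2\ge\alpha\|v\|_2$. Also

$$\|\bar x\|_1-\|x\|_1\le\sum_{i\in\operatorname{supp}(\bar x)}|v_i|\le\sqrt s\,\|v\|_2,\qquad \|x\|_2-\|\bar x\|_2\le\|v\|_2 .$$

Hence $\Phi(x)\ge\big(\alpha-\lambda(\sqrt s+1)\big)\|v\|_2\ge\gamma\|v\|_2$.

Suppose $\|x\|_0>3s$. Take any $T\subseteq\operatorname{supp}(x)$ with $|T|=3s$, and set

$$t=\min_{i\in T}|x_i|,\qquad d=t\operatorname{sgn}(x_T),\qquad y=x-d. \tag{2.3}$$

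Each entry indexed by $T$ loses exactly $t$ in magnitude, and at least one becomes zero. Thus $\|y\|_0<\|x\|_0$, and

$$\|x\|_1-\|y\|_1=3st=\sqrt{3s}\,\|d\|_2,\qquad \|x\|_2-\|y\|_2\le\|d\|_2 .$$

Since $d$ is $3s$-sparse, $\|Ad\|_2\le\beta\|d\|_2$, and so

$$\Phi(x)-\Phi(y)\ge\lambda(\sqrt{3s}-1)\|d\|_2-\|Ad\|_2\ge\gamma\|d\|_2 .$$

The induction hypothesis for $y$ now gives

$$\Phi(x)\ge\gamma\|y-\bar x\|_2+\gamma\|x-y\|_2\ge\gamma\|x-\bar x\|_2 .$$

This proves (2.2). If $Ax=A\bar x$ and $x\ne\bar x$, then (2.2) yields $f(x)>f(\bar x)$. $\square$

The same inequality gives stable recovery, which is [10, Theorem 2.2].

**Theorem 2.2.** *Let $A$ and $\bar x$ be as in Theorem 2.1, and let $b=A\bar x+e$ with $\|e\|_2\le\tau$. Then the problem*

$$\min_{x\in\mathbb R^n}\|x\|_1-\|x\|_2\quad\text{subject to}\quad\|Ax-b\|_2\le\tau$$

*has a solution, and every solution satisfies $\|x^{\rm opt}-\bar x\|_2\le C_s\tau$, where $C_s=2/\gamma$ depends only on $s$, $\delta_{3s}$ and $\delta_{4s}$.*

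*Proof.* The vector $\bar x$ is feasible. For every feasible $x$ with $f(x)\le f(\bar x)$, (2.2) gives

$$\gamma\|x-\bar x\|_2\le\|A(x-\bar x)\|_2\le2\tau .$$

These $x$ form a nonempty compact set, so a solution exists, and every solution is among them. $\square$

**Remark 2.1.** The choice $\lambda=(\alpha+\beta)/(\sqrt{3s}+\sqrt s)$ makes the two terms defining $\gamma$ equal, and gives

$$C_s=\frac{2\big(1+\sqrt{a(s)}\big)}{\alpha\sqrt{a(s)}-\beta}.$$

The statement of [10, Theorem 2.2] leaves $C_s$ unspecified. Its proof produces the same expression with numerator $2\sqrt{1+a(s)}$, which is smaller by a factor of at most $\sqrt2$. The appendix obtains that value from the step (2.3) as well.

**Remark 2.2.** The only property of the subtracted term $\|x\|_2$ used above is its Lipschitz continuity. Let $f(x)=\|x\|_1-g(x)$, where $|g(x)-g(y)|\le L\|x-y\|_2$, and let $\|\cdot\|$ be any norm on $\mathbb R^m$. Suppose that, for some $\alpha,\beta>0$, we have $\|Az\|\ge\alpha\|z\|_2$ for $(k+s)$-sparse $z$ and $\|Az\|\le\beta\|z\|_2$ for $k$-sparse $z$. With $k$ in place of $3s$ and residuals measured in $\|\cdot\|$, the same proofs give exact and stable recovery whenever

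$$\beta(\sqrt s+L)<\alpha(\sqrt k-L).$$

For $g=0$, $k=3s$ and the Euclidean norm, this is the BP condition $\delta_{3s}+3\delta_{4s}<2$ of [2]. For $g=L\|\cdot\|_2$ and the $\ell_1$ norm on $\mathbb R^m$, it is the exact recovery condition of [7].

## 3. Concluding Remarks.

The exact and stable recovery theorems of [10] both follow from inequality (2.2), whose proof applies the lower RIP bound in the base case and the upper RIP bound in the induction step. The argument also explains the form of $a(s)$. The penalty can fall at rate at most $\sqrt s+1$ as one moves away from an $s$-sparse vector, and it falls at rate at least $\sqrt{3s}-1$ when $3s$ entries shrink together. The number $a(s)$ is the squared ratio of the second rate to the first. We have not tried to reach the weaker sufficient conditions of [6, 8].

## Appendix: The constant in Remark 2.1.

Let $v=x^{\rm opt}-\bar x$, $\Lambda=\operatorname{supp}(\bar x)$ and $a=a(s)$, and define $r(u)=\|u_{\Lambda^c}\|_1/\sqrt{3s}$. Start from $u=v$. As long as $\|u_{\Lambda^c}\|_0>3s$, apply (2.3) to $u$ with $T\subseteq\operatorname{supp}(u)\setminus\Lambda$, and replace $u$ by $u'=u-d$. At each step $\|d\|_2=t\sqrt{3s}=r(u)-r(u')$, so

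$$\|Au'\|_2-\|Au\|_2\le\beta\big(r(u)-r(u')\big)$$

and

$$\|u\|_2^2-\|u'\|_2^2=t\sum_{i\in T}\big(|u_i|+|u_i'|\big)\le t\sqrt{3s}\,\big(r(u)+r(u')\big)=r(u)^2-r(u')^2 .$$

The process ends at a $4s$-sparse vector $w$ with $w_\Lambda=v_\Lambda$. Summing over the steps and using $\|Av\|_2\le2\tau$, we obtain

$$\alpha\|w\|_2\le\|Aw\|_2\le2\tau+\beta r(v),\qquad\|v\|_2^2\le\|w\|_2^2+r(v)^2. \tag{A.1}$$

By the triangle inequality, $0\ge f(x^{\rm opt})-f(\bar x)\ge\|v_{\Lambda^c}\|_1-\|v_\Lambda\|_1-\|v\|_2$. Therefore

$$\sqrt{3s}\,r(v)\le\|v_\Lambda\|_1+\|v\|_2\le(\sqrt s+1)\|w\|_2+r(v),$$

that is, $r(v)\le\|w\|_2/\sqrt a$. Substituting this into both parts of (A.1) gives

$$\|v\|_2\le\sqrt{1+\frac1a}\;\|w\|_2\le\frac{2\sqrt{1+a}}{\sqrt{a(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}}\;\tau .\qquad\square$$
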